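# MINIMAX EXPONENTS FOR THE OPTIMIZATION OF SMOOTH ERGODIC SYSTEMS WITH UNSTABLE PATHWISE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary cost can be minimized on line by stochastic approximation with pathwise derivative estimators, provided that the derivative process is stable. Ergodicity does not imply such stability, and we determine what can be achieved without it. The systems are smooth recursions with independent inputs of unknown law. Their mean cost converges geometrically to a limit which has a Lipschitz gradient and satisfies a condition of strong convexity type.

Suppose that the sensitivity of the state to its initial value has a bounded moment of order $p\in(0,2]$. We give an algorithm which uses a single run, together with first and second derivatives along that run, and which is not told $p$. After $n$ steps its mean square error is at most of order $n^{-2/(4-p)}$, and its regret, measured in stationary costs, is at most of order $n^{(2-p)/(4-p)}$. All rates are up to arbitrarily small powers of $n$. Both exponents are minimax optimal. Parallel runs with common random numbers do not improve the first, and the second cannot be improved even for quadratic costs. If the state can be copied, as in a simulation, and $p\le1$, then the minimax mean square error becomes $n^{-1/(2-p)}$. The general formulas cover smoother costs and exponentially growing moments. Cooperative diffusions with additive noise which are contractive at large distances always admit $p=1$.

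**Key words.** stochastic approximation, stationary cost problems, infinitesimal perturbation analysis, moment Lyapunov exponents, minimax rates, regret, splitting

**AMS subject classifications.** 62L20, 62C20, 65C05, 93E35

## 1. Introduction.

This paper deals with adjusting the parameter of a running stochastic system so as to minimize its average cost per unit time. Derivatives can be computed along the observed path, but they might be very badly behaved. The question is how much they are then worth.

Let $x_t(\theta)$ be the state under a fixed parameter $\theta$, let $C(\theta)$ be the stationary cost, and put $y_t=\partial x_t/\partial\theta$. Infinitesimal perturbation analysis (IPA) estimates $\nabla C$ by differentiating the observed costs with the help of $y_t$. Kushner and Vázquez-Abad [15] showed that a stochastic approximation (SA) driven by these estimates follows the exact gradient flow, with bounded updating intervals and no resetting of $y_t$. Their hypotheses include tightness of $y_t$ and uniform integrability of the estimates. In [15, §9] they identify the verification of these conditions as the main obstacle in applications, and they propose finite differences, on one run or on simultaneous runs, as an alternative.

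The conditions can actually fail. The process $y_t$ is built from products of random Jacobians. It can have infinite variance for a scalar double well diffusion, and it grows exponentially for a chaotic system, even when $C(\cdot)$ is smooth [1, 7].

Later work has mostly assumed stability. Wang and Sirignano [24] prove convergence for globally dissipative diffusions. Li, Liang, Chen, and Zhang [17] obtain mean square error $O(1/n)$ and regret $O(\log n)$, under contraction and moment conditions on the chain which drives the estimator. At the other extreme are the methods which use only observed costs. For independent observations and a strongly convex cost with Lipschitz gradient, their optimal mean square error is $n^{-1/2}$ and their optimal regret is $n^{1/2}$ [20, 21]. For unstable systems, one can truncate the derivative in time [3, 7], mix the two types of estimators [19, 22], or transfer the instability to a likelihood ratio when the law of the noise is known [18]. We are not aware of a result which identifies the best rate between the two extremes.

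The answer is given by one number. Let the $L^p$ norm of the $t$-step Jacobian grow no faster than $e^{\lambda t}$, where $0<p\le2$ and $\lambda\ge0$. Let the mean cost converge at rate $e^{-\gamma t}$, and let $C(\cdot)$ have smoothness $\beta\ge2$. Define

$$
a=p\,(1-\beta\lambda/\gamma)^+. \tag{1.1}
$$

Under the smoothness and convexity conditions of §2, the minimax rates are as follows, up to arbitrarily small powers of $n$.

| Procedure | Criterion | Minimax rate |
|---|---|---|
| one run, or any number of parallel runs | mean square error | $n^{-(2\beta-2)/(2\beta-a)}$ |
| one run, $\beta=2$ | regret | $n^{(2-a)/(4-a)}$ |
| simulation, $p\le1$ | mean square error | $n^{-(2\beta-2)/(2\beta-2a)}$ |

Thus a bounded moment of any positive order gives a polynomial gain over the derivative-free rates, even if the mean of $|y_t|$ is unbounded. If $\beta\lambda\ge\gamma$, then in the worst case derivatives of all orders give no gain in the exponent. In a simulation, a bounded first moment already gives the usual exponent of SA.

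The one-run algorithm perturbs the parameter by a small random amount of order $\delta$. It uses IPA on paths whose sensitivity is below $1/\delta$, and a derivative-free estimator on the others. A correction term makes the switch exactly unbiased. Localized integration by parts is a standard device in Malliavin calculus [8], and the kernel estimator comes from [20]. What is needed here is a measure of sensitivity which has the same moment exponent as the Jacobian and whose own derivative is of the order of its square. This keeps the correction term no larger than the other terms. The size $\delta$ is chosen from the data, so no property of the derivative process has to be verified in order to run the algorithm.

The link between moment exponents and the separation of nearby paths goes back to [2]. The passage from orders of bias and variance to rates for SA is classical [16]. For $a=1$ and $\beta=3$, the first row of the table has the root mean square rate $n^{-2/5}$ which is familiar from common random numbers [11].

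The results have limits. They concern exponents, and do not recover the logarithmic regret of [17] in the stable case. The lower bounds are for the worst case, and a particular system or a known noise law might allow more. Discontinuous dynamics are not covered. We do not know whether the second derivatives used by the algorithm can be dispensed with.

Section 2 gives the assumptions. The basic result is Theorem 3.1, on the one-run algorithm. Section 4 adapts its proof to simulation, and §5 contains the lower bounds. Section 6 treats a diffusion model of the type in [15, §9]. The appendix deals with the transient costs caused by changes of the parameter.

## 2. The model and the admissible procedures.

Let $\Theta\subset R^r$ be compact and convex, and let $\Theta_1$ be its closed neighborhood of radius one. With $\vartheta_t\in\Theta_1$ denoting the parameter applied at step $t$, the state $x_t\in R^d$ satisfies

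$$
x_{t+1}=f(\vartheta_t,x_t,w_{t+1}),\qquad x_0\text{ given}. \tag{2.1}
$$

The cost of the step is $c(\vartheta_t,x_t,w_{t+1})$. The inputs $w_t$ are independent and identically distributed. For each $w$, the function $f$ is twice, and $c$ is once, continuously differentiable in $(\theta,x)$. Differentiation in $(\theta,x)$ is denoted by $D$, and $|\cdot|$ is the Euclidean (Frobenius) norm. Write $x_t(\theta,x)$ for the process with fixed parameter $\theta$ and initial state $x$.

The following bounds are to hold for all $\theta\in\Theta_1$, $x\in R^d$, $t\ge0$, and $q\geq 1$. Suppose that

$$
E\big[|Df|^q+|D^2f|^q+|c|^q+|Dc|^q\big](\theta,x,w_1)\le M_q. \tag{2.2}
$$

Let there be $\gamma>0$ and a function $V\ge1$ such that

$$
\big|Ec(\theta,x_t(\theta,x),w_{t+1})-C(\theta)\big|\le Me^{-\gamma t}V(x), \tag{2.3}
$$

$$
EV^q(x_t)\le M_q\quad\text{for every nonanticipative sequence }\{\vartheta_t\}. \tag{2.4}
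$$

For some $\beta\ge2$, and with $\ell=\lceil\beta\rceil-1$, assume that on $\Theta_1$

$$
|\nabla^iC|\le M\ \ (i\le\ell),\qquad |\nabla^\ell C(\theta)-\nabla^\ell C(\tilde\theta)|\le M|\theta-\tilde\theta|^{\beta-\ell}. \tag{2.5}
$$

For the rates, we need $\theta^*\in\Theta$ and $\mu>0$ such that

$$
\nabla C(\theta^*)=0,\qquad \langle\nabla C(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2\quad\text{on }\Theta. \tag{2.6}
$$

Finally, let $p\in(0,2]$ and $\lambda\ge0$ satisfy

$$
E\,|\partial x_t(\theta,x)/\partial x|^p\le Me^{p\lambda t}, \tag{2.7}
$$

and define $a$ by (1.1). By (2.2) and the chain rule, (2.7) always holds for some $M$ and $\lambda$. It serves to measure the instability.

**Procedures.** An *evaluation* at $(\theta,x,w)$ returns $f$, $c$, and all of their existing derivatives in $(\theta,x)$ at that point. It does not return $w$. A procedure bases its decisions on earlier evaluations and on independent randomization.

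- A *one-run procedure* chooses $\vartheta_t$ and receives the evaluation at $(\vartheta_t,x_t,w_{t+1})$, for $t<n$.
- A *parallel-run procedure* may operate any number of copies of (2.1). Each is started from $x_0$ at a time of the procedure's choice and has its own parameter sequence. At step $t<n$, all copies use the input $w_{t+1}$. This includes restarts and finite differences with common random numbers.
- A *simulation procedure* may evaluate at any $(\theta,x)$, with either a new input or one used before. The mean number of evaluations is at most $n$.

The *regret* of a one-run procedure is

$$
R_n=E\sum_{t<n}[C(\vartheta_t)-C(\theta^*)].
$$

**Notation.** Throughout, $\eta>0$ is arbitrarily small, and $K$ is a constant which might depend on $\eta$, $r$, and the constants in the assumptions. Both can change from line to line.

## 3. The one-run algorithm.

### 3.1. The estimator.

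Fix a continuously differentiable kernel $Q$ on $[-1,1]$ with

$$
Q(\pm1)=0,\qquad \int Q(u)\,du=1,\qquad \int u^iQ(u)\,du=0\quad\text{for integers }1\le i\le\beta.
$$

Fix a continuously differentiable $\chi:[0,\infty)\to[0,1]$ which equals one on $[0,1]$ and zero on $[2,\infty)$. The derivatives of these functions are written $\dot Q$ and $\dot\chi$.

Let $\theta\in\Theta$, $\delta\in(0,1/2]$, and the current state $X$ be given. Set

$$
m=\Big\lceil\sqrt{(\beta/\gamma)\log(1/\delta)}\,\Big\rceil.
$$

Since $m^2\le(\beta/\gamma)\log(1/\delta)+2m$, for each fixed $A\geq1$ we have

$$
e^{-\gamma m^2}\le\delta^\beta,\qquad e^{\lambda m^2}\le K\delta^{-\beta\lambda/\gamma-\eta},\qquad (Am)^{Am}\le K\delta^{-\eta}. \tag{3.1}
$$

Choose a coordinate vector $\mathbf e$ of $R^r$ and a number $U\in[-1,1]$, independently and uniformly. A *cycle* consists of $m^2+1$ steps of the system under the parameter $\theta+\delta U\mathbf e$. Within the cycle, count time from zero and let $z_t$ be the pair (parameter, state).

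Divide the first $m^2$ steps into $m$ groups of $m$ steps. Let $\Phi_l$ be the random map which takes $z_{(l-1)m}$ to $z_{lm}$, and let $D_l$ be its Jacobian at $z_{(l-1)m}$. Define

$$
S=\prod_{l=1}^m|D_l|,\qquad \varphi=\chi(\delta S),\qquad h=c(z_{m^2},w_{m^2+1}).
$$

With $X$ and the inputs held fixed, these quantities are continuously differentiable functions of $s$ when the parameter is $\theta+s\mathbf e$. A prime denotes the derivative in $s$, taken at $s=\delta U$. The chain rule gives $h'$ and $S'$ from the values of $Df$, $D^2f$, and $Dc$ on the observed path. The estimator is

$$
G=2r\,\mathbf e\,\Big[Q(U)\,(\varphi h'+\varphi'h)-\delta^{-1}\dot Q(U)\,(1-\varphi)h\Big]. \tag{3.2}
$$

Here $\varphi h'$ is the IPA estimate, switched off on sensitive paths. The last term is the derivative-free estimate, used only on those paths. The term $\varphi'h$ is the correction.

### 3.2. The algorithm.

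Start with any $\theta_1\in\Theta$. Cycle $j$ begins in the state $X_j$ where cycle $j-1$ ended. It uses $(\theta_j,\delta_j)$ and yields the estimate $G_j$. Set

$$
\theta_{j+1}=\Pi_\Theta(\theta_j-\epsilon_jG_j),\qquad \epsilon_j=\frac{2}{\mu(j+1)}, \tag{3.3}
$$

$$
\delta_j=\frac12\min\Big\{1,\ (v_j/j^2)^{1/(2\beta-2)}\Big\},\qquad v_j=j+\sum_{i<j}|G_i|^2, \tag{3.4}
$$

where $\Pi_\Theta$ is the projection onto $\Theta$. The state of the system is never reset. Tuning by accumulated squares is familiar for step sizes [5], and here it is applied to the size of the perturbation. When (2.6) is not assumed, $\mu$ can be any positive number.

**THEOREM 3.1.** *Assume (2.2)–(2.5) and (2.7), and put $\kappa=(2\beta-2)/(2\beta-a)$. The iterate $\theta_N$ is available after $O(N\log N)$ steps, and*

$$
\sum_j\epsilon_j[G_j-\nabla C(\theta_j)]\quad\text{converges with probability one.} \tag{3.5}
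$$

*If (2.6) also holds, then $\theta_j\to\theta^*$ with probability one, and for each $\eta>0$*

$$
E|\theta_N-\theta^*|^2\le KN^{-\kappa+\eta}.
$$

*If, in addition, $\beta=2$, then $R_n\le Kn^{(2-a)/(4-a)+\eta}$.*

*Remark.* The algorithm uses $\beta$, $\gamma$, and $\mu$, but not $p$ or $\lambda$. It therefore attains the best exponent allowed by any pair satisfying (2.7). Statement (3.5) needs no convexity. It is the noise condition of the ordinary differential equation method [14], with the exact gradient as the mean field.

*Remark.* The grouping balances two requirements. A product of one-step norms has a well-controlled derivative, by the usual distortion argument of smooth dynamics, but it can grow exponentially faster than the Jacobian. The norm of the whole Jacobian has the right moments, but its derivative is not controlled by its size. With $m$ groups of length $m$, both losses are smaller than any power of $1/\delta$.

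*Proof. Part 1. A pathwise bound.* Parts 1–3 concern one cycle, with $\theta,\delta,X$ fixed. Let $H_l$ be the norm of the second derivative of $\Phi_l$ at $z_{(l-1)m}$. The parameter component of $\Phi_l$ is the identity, so $|D_l|\ge1$. Since $|z_0'|=1$, the chain rule gives

$$
|z_{lm}'|\le|D_1|\cdots|D_l|\le S.
$$

Hence $|D_l'|\le H_lS$. With $Dc$ taken at the last step, it follows that

$$
|h'|\le|Dc|\,S,\qquad |S'|\le S\sum_l\frac{|D_l'|}{|D_l|}\le S^2\sum_lH_l .
$$

Now $\varphi=0$ for $S\ge2/\delta$, and $1-\varphi=0$ for $S\le1/\delta$. Also $\varphi'=\delta S'\dot\chi(\delta S)$ vanishes unless $1/\delta\le S\le2/\delta$, and there $|\varphi'|\le K\delta^{-1}\sum_lH_l$. Using these facts in (3.2), we get

$$
|G|\le K\,\Gamma\min\{S,1/\delta\},\qquad \Gamma=(|h|+|Dc|)\Big(1+\sum_lH_l\Big). \tag{3.6}
$$

*Part 2. Moments.* Condition on $U$ and $\mathbf e$. Let $E^l$ denote expectation given also the data at the start of group $l$. At step $t$, put $B_t=\sqrt r+|Df|+|D^2f|$. Induction on the number of steps gives

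$$
|D_l|\le\prod B_t,\qquad H_l\le m\prod B_t^2,
$$

where the products are over the steps of the group. Successive conditioning and (2.2) now yield constants $K_q$ such that

$$
E^l\big[|D_l|^q+H_l^q\big]\le e^{K_qm},\qquad E\Gamma^q\le e^{K_qm}. \tag{3.7}
$$

The $p$th moment of $D_l$ has a better bound. The matrix $D_l$ is a sum of $m+2$ terms. One is the identity block, and one is the $m$-step Jacobian in the state. Each of the others is $\partial f/\partial\theta$ at one step, premultiplied by the state Jacobian of the remaining steps. Conditionally on the data at the end of that step, (2.7) applies to the latter factor. Thus every term has $p$th moment at most $Ke^{p\lambda m}$. Since $p\le2$, there is a constant $K_0$ such that

$$
E^l|D_l|^p\le K_0m^2e^{p\lambda m}. \tag{3.8}
$$

By (3.1),

$$
ES^p\le(K_0m^2)^me^{p\lambda m^2}\le K\delta^{-p\beta\lambda/\gamma-\eta}.
$$

The square of $\min\{S,1/\delta\}$ is bounded both by $\delta^{p-2}S^p$ and by $\delta^{-2}$. Its mean is therefore at most $K\delta^{a-2-\eta}$.

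Split (3.6) according to whether $\Gamma\le\delta^{-\eta}$ or not. The second event contributes at most $K\delta^{-2+\eta(q-2)}E\Gamma^q$ to $E|G|^2$. For large $q$ this is bounded, by (3.7) and (3.1). Consequently,

$$
E|G|^2\le K\delta^{a-2-\eta}. \tag{3.9}
$$

*Part 3. The mean.* Fix $\mathbf e$ and the inputs, and regard $\varphi$ and $h$ as functions of $s$. Since $Q(\pm1)=0$,

$$
\int Q(u)\,(\varphi h)'(\delta u)\,du=-\delta^{-1}\int\dot Q(u)\,(\varphi h)(\delta u)\,du .
$$

The cutoff therefore cancels when (3.2) is averaged over $U$, and that average is

$$
-r\,\mathbf e\,\delta^{-1}\int\dot Q(u)\,h(\delta u)\,du .
$$

Next average over the inputs, which is justified by (3.9). By (2.3) and (3.1), $Eh(s)$ is within $M\delta^\beta V(X)$ of $C(\theta+s\mathbf e)$. Another integration by parts, (2.5), and the conditions on $Q$ give

$$
-\delta^{-1}\int\dot Q(u)\,C(\theta+\delta u\mathbf e)\,du
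=\int Q(u)\,\langle\mathbf e,\nabla C(\theta+\delta u\mathbf e)\rangle\,du
=\langle\mathbf e,\nabla C(\theta)\rangle+O(\delta^{\beta-1}).
$$

Finally, averaging over $\mathbf e$ yields

$$
|EG-\nabla C(\theta)|\le K\delta^{\beta-1}V(X). \tag{3.10}
$$

*Part 4. The sizes of the perturbations.* We have $v_j\ge j$, so $\delta_j\ge j^{-1/2}/2$. In particular, cycle $j$ has $O(\log(j+1))$ steps, which proves the first assertion.

Fix $N$ and put $\bar v=N^{2-\kappa}$. Since $\kappa\le1$, we have $\bar v\ge N$. The sequence $v_j$ is increasing, and so

$$
\sum_{j\le N}|G_j|^2I_{\{v_j\le\bar v\}}\le\bar v+\max_{j\le N}|G_j|^2\le\bar v+KN\max_{j\le N}\Gamma_j^2 .
$$

By (3.7) with $q$ large,

$$
E\max_{j\le N}\Gamma_j^2\le\Big(\sum_{j\le N}E\Gamma_j^q\Big)^{2/q}\le KN^\eta.
$$

The event $\{v_j>\bar v\}$ is known at the start of cycle $j$. On this event, and for $j\le N$, (3.4) gives $\delta_j\ge N^{-1/(2\beta-a)}/2$. Since $(2-a)/(2\beta-a)=1-\kappa$, the bound (3.9) shows that the conditional mean of $|G_j|^2$ is then at most $KN^{1-\kappa+\eta}$. Adding the two contributions,

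$$
\sum_{j\le N}E|G_j|^2\le KN^{2-\kappa+\eta}. \tag{3.11}
$$

Now (3.4) implies that $E\delta_j^{2\beta-2}\le Kj^{-\kappa+\eta}$. Splitting at $V(X_j)=j^\eta$ and using (2.4) with $q$ large, we obtain

$$
E\big[\delta_j^{2\beta-2}V^2(X_j)\big]\le Kj^{-\kappa+\eta}. \tag{3.12}
$$

*Part 5. Convergence.* Let $E_j$ denote expectation given the data at the start of cycle $j$, and put $\Delta_j=E_jG_j-\nabla C(\theta_j)$. By (3.10) and (3.12),

$$
E|\Delta_j|^2\le Kj^{-\kappa+\eta},
$$

so $\sum\epsilon_jE|\Delta_j|<\infty$. Applying (3.11) on dyadic ranges gives $\sum\epsilon_j^2E|G_j|^2<\infty$. The martingale convergence theorem now yields (3.5).

Assume (2.6). The projection is nonexpansive, and

$$
2|\Delta_j|\,|\theta_j-\theta^*|\le\mu|\theta_j-\theta^*|^2+|\Delta_j|^2/\mu.
$$

Hence

$$
E_j|\theta_{j+1}-\theta^*|^2\le\frac{j-1}{j+1}|\theta_j-\theta^*|^2+\frac{\epsilon_j}{\mu}|\Delta_j|^2+\epsilon_j^2E_j|G_j|^2. \tag{3.13}
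$$

Multiply by $j(j+1)$, take expectations, and sum, to get

$$
E|\theta_{N+1}-\theta^*|^2\le\frac K{N^2}\sum_{j\le N}\big[jE|\Delta_j|^2+E|G_j|^2\big]. \tag{3.14}
$$

The right side is at most $KN^{-\kappa+\eta}$. The last two terms of (3.13) have summable means, so $|\theta_j-\theta^*|^2$ converges with probability one, by the supermartingale convergence theorem. By (3.14), the limit is zero.

Let $\beta=2$. The first $n$ steps meet at most $n$ cycles, each of length $O(\log(n+1))$. In cycle $j$, (2.5) and $\nabla C(\theta^*)=0$ give

$$
|C(\vartheta_t)-C(\theta^*)|\le K\big(|\theta_j-\theta^*|^2+\delta_j^2\big).
$$

Thus $R_n\le Kn^{1-\kappa+\eta}$, and $1-\kappa=(2-a)/(4-a)$. $\square$

## 4. Simulation: A branching algorithm.

The variance of $G$ comes mainly from rare paths on which $S$ is large. In a simulation, a path can be copied as its sensitivity grows, and the copies can be continued with independent inputs. This is the splitting method of rare event simulation [10]. Giles and Haji-Ali [9] obtain a related gain by branching in multilevel Monte Carlo. Here the effect is to replace $a$ by $2a$.

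**THEOREM 4.1.** *Assume (2.2)–(2.7) with $p\le1$. There is a simulation procedure, depending on the constants in these conditions, whose $N$th iterate requires $O(N\log N)$ evaluations on average and satisfies, for each $\eta>0$,*

$$
E|\theta_N-\theta^*|^2\le KN^{-(\beta-1)/(\beta-a)+\eta}.
$$

*Remark.* If (2.7) holds with $p>1$, then it holds with $p=1$ and the same $\lambda$. In particular, a bounded first moment gives mean square error $O(N^{-1+\eta})$.

*Proof. Part 1. The estimator.* For $a=0$, use Theorem 3.1. Suppose that $a>0$, and consider one cycle started from $x_0$. By (3.7), we can choose $T=e^{Km}\ge1$ such that $E^l|D_l|^pH_l\le T$. Define

$$
W_l=|D_l|^p(1+H_l/T),\qquad \bar W=K_0m^2e^{p\lambda m}+1.
$$

By (3.7) and (3.8), $E^lW_l\le\bar W$ and $E^lW_l^2\le e^{Km}$.

Draw $U$ and $\mathbf e$ once, and begin with one path. At the end of group $l$, replace each path by a random number of copies. This number is one of the two integers adjacent to $W_l/\bar W$, and its mean is $W_l/\bar W$. Different copies use independent new inputs. Each path which is present after the $m$th branching takes the last step and computes (3.2) along its line of ancestors. Set

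$$
\widehat G=\sum_{\text{final paths}}G\ \prod_{l=1}^m\frac{\bar W}{W_l}.
$$

At each branching, the mean number of copies cancels the new factor in the weight. Successive conditioning therefore gives $E\widehat G=EG$, and (3.10) holds for $\widehat G$.

*Part 2. Work and variance.* Let $Z_l$ be the number of paths after the $l$th branching, with $Z_0=1$. Given the earlier generations, the numbers of copies are independent. Their means are at most one and their variances are at most $e^{Km}$. Hence

$$
EZ_l\le1,\qquad EZ_l^2\le EZ_{l-1}^2+e^{Km}\le1+me^{Km}.
$$

Thus a cycle uses at most $m^2+1$ evaluations on average.

Since $p\le1$ and $T\geq1$,

$$
\min\{S,1/\delta\}\le\delta^{p-1}S^p,\qquad 1+\sum_lH_l\le T\prod_l(1+H_l/T).
$$

By (3.6), each summand of $\widehat G$ has norm at most $K\delta^{p-1}T\bar W^m(|h|+|Dc|)$. The last factor has a bounded second moment, given the data before the last step. Using (3.1) and $a=p-p\beta\lambda/\gamma$,

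$$
E|\widehat G|^2\le K\delta^{2p-2}T^2\bar W^{2m}EZ_m^2\le K\delta^{2a-2-\eta}.
$$

*Part 3. The rate.* Use (3.3) with $\widehat G_j$ and $\delta_j=j^{-1/(2\beta-2a)}/2$. Put $\hat\kappa=(\beta-1)/(\beta-a)$. Then $E|\Delta_j|^2\le Kj^{-\hat\kappa}$ and $E|\widehat G_j|^2\le Kj^{1-\hat\kappa+\eta}$. The conclusion follows from (3.14). $\square$

## 5. Lower bounds.

We now show that none of these exponents can be improved. The constants in Theorems 3.1 and 4.1 are uniform over systems which share the constants of §2. The following theorem therefore completes the proof of the table in §1.

**THEOREM 5.1.** *Fix $\beta\ge2$, $\gamma>0$, $\lambda\ge0$, and $p\in(0,2]$. Let $\mathcal S$ be the class of systems with $r=1$, $d=2$, and $\Theta=[-1,1]$ which satisfy (2.2)–(2.7) with $\mu=1/2$ and with fixed, sufficiently large $M$ and $M_q$. For each $\eta>0$ there is $K$ such that the following hold for all $n\geq1$.*

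(i) *Every estimate $\hat\theta$ given by a parallel-run procedure satisfies*

$$
\sup_{\mathcal S}E|\hat\theta-\theta^*|^2\ge K^{-1}n^{-(2\beta-2)/(2\beta-a)-\eta}.
$$

(ii) *If $p\le1$, every estimate given by a simulation procedure satisfies*

$$
\sup_{\mathcal S}E|\hat\theta-\theta^*|^2\ge K^{-1}n^{-(\beta-1)/(\beta-a)-\eta}.
$$

(iii) *If $\beta=2$ and $a<2$, every one-run procedure satisfies*

$$
\sup_{\mathcal S}R_n\ge K^{-1}n^{(2-a)/(4-a)-\eta}.
$$

*This remains true if the supremum is restricted to systems whose stationary cost is quadratic.*

*When $a>0$, all three bounds hold with $\eta=0$.*

*Remark.* The systems in the proof are uniformly ergodic and order preserving. Their derivatives of each order are bounded uniformly in $n$. The argument is the two-point method. In (iii), the balance between information and regret is in the spirit of [21]. For $a=2$ the regret exponent in Theorem 3.1 is already zero.

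We use the following inequality [23, Lemma 2.6]. If the relative entropy of $P_+$ with respect to $P_-$ is $I$, then for every event $A$

$$
P_+(A)+P_-(A^c)\ge\tfrac12e^{-I}. \tag{5.1}
$$

For random signs with means $b$ and $-b$, where $|b|\le1/2$, the relative entropy is at most $4b^2$.

*Proof. Part 1. A family of systems.* Put $L=e^{\gamma/\beta}$ and $\rho=L^{-a}$. By (1.1),

$$
\rho L^p\le e^{p\lambda},\qquad \rho\ge e^{-\gamma}. \tag{5.2}
$$

If $a=0$, replace $a$ in the rest of the proof by a small positive number. This preserves (5.2) and accounts for the $\eta$ in the statement. Thus we can suppose that $\rho<1$.

Fix an integer $k\ge0$ and set $\delta=L^{-k}$. An input consists of independent variables $\zeta\in\{0,1\}$ and $\xi_0,\dots,\xi_k\in\{-1,1\}$. Let $P\{\zeta=1\}=\rho$ and $E\xi_i=b_i$, where

$$
|b_i|\le\tfrac12L^{-(\beta-a)i}=\tfrac12\rho^{-i}e^{-\gamma i}. \tag{5.3}
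$$

The state is $x=(\nu,u)$, and $x_0=(k+1,0)$. Define

$$
f=\begin{cases}(\nu+1,\ Lu),&\zeta=1,\\ (0,\ \theta),&\zeta=0,\end{cases}
\qquad\quad
c=\frac{\theta^2}2+\sum_{i=0}^k\xi_i\,\omega(\nu-i)\,\psi_i(u).
$$

Here $\omega$ is smooth, has support in $(-1/2,1/2)$, and satisfies $\omega(0)=1$. The $\psi_i$ will be taken from a fixed finite set of smooth functions with compact support. Thus the system stores the parameter and amplifies it until the next renewal, while $\nu$ counts the amplifications.

Condition (2.2) holds uniformly in $k$. The $t$-step state Jacobian is $\operatorname{diag}(1,L^t)$ with probability $\rho^t$, and is zero otherwise. Hence (5.2) gives (2.7).

Under a fixed $\theta$, the mean cost at step $t$ from the initial state $(\nu,u)$ is

$$
\frac{\theta^2}2+\sum_{i<t,\ i\le k}(1-\rho)\rho^ib_i\psi_i(L^i\theta)+\rho^t\sum_{i\le k}b_i\,\omega(\nu+t-i)\,\psi_i(L^tu).
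$$

Therefore

$$
C(\theta)=\frac{\theta^2}2+(1-\rho)\sum_{i\le k}\rho^ib_i\psi_i(L^i\theta). \tag{5.4}
$$

By (5.3), the terms of (5.4) with $i\ge t$ add up to $O(e^{-\gamma t})$. In the last sum of the mean cost, only an index with $|\nu+t-i|<1/2$ can contribute. If $i>t$, then (5.2) and (5.3) give $\rho^t|b_i|\le e^{-\gamma t}$. If $i\le t$, then

$$
\rho^t|b_i|\le e^{-\gamma i}\le e^{\gamma(\nu^-+1/2)}e^{-\gamma t}.
$$

Thus (2.3) holds with $V(x)=e^{\gamma\nu^-}$, where $\nu^-=\max\{-\nu,0\}$. On every path from $x_0$ we have $V(x_t)=1$, so (2.4) holds.

Fix a smooth $\psi$ with compact support such that $\psi(u)=u$ for $|u|\le2$. Choose $c_0\in(0,1/2]$ with $c_0\sup|\psi''|\le1/2$, and put $c_1=c_0(1-\rho)$.

*Part 2. Proof of (i) and (ii).* For $i<k$, take $\psi_i=0$ and $b_i=0$. Take $\psi_k=\psi$ and $b_k=\pm c_0\delta^{\beta-a}$. The two stationary costs are

$$
C_\pm(\theta)=\theta^2/2\pm c_1\delta^\beta\psi(\theta/\delta).
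$$

They satisfy (2.5) uniformly in $\delta$, and $C_\pm''\ge1/2$. Their minimizers are $\mp c_1\delta^{\beta-1}$, so both systems are in $\mathcal S$. If the relative entropy of the observations is at most one, then (5.1) with $A=\{\hat\theta\ge0\}$ gives

$$
\max_\pm E_\pm|\hat\theta-\theta^*_\pm|^2\ge\delta^{2\beta-2}/K. \tag{5.5}
$$

For a parallel-run procedure, an evaluation depends on the signs only when some run has $\nu=k$. This requires the preceding $k$ values of $\zeta$ to equal one, an event of probability at most $\rho^k=\delta^a$. Reveal all values of $\zeta$, and reveal $\xi_k$ whenever this event occurs. All observations are functions of the revealed variables and of the procedure's own randomization. Hence

$$
I\le4n\delta^ab_k^2\le n\delta^{2\beta-a}.
$$

Take the least $k$ for which the right side is at most one. Then $\delta\ge L^{-1}n^{-1/(2\beta-a)}$, and (5.5) gives (i).

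For a simulation procedure, reveal each input completely when it is first used. The mean number of inputs is at most $n$. The chain rule for relative entropy gives

$$
I\le4nb_k^2\le n\delta^{2\beta-2a}.
$$

Choosing $k$ in the same way proves (ii).

*Part 3. Proof of (iii).* Let $\beta=2$, and let $k$ be the least nonnegative integer with $n\delta^{4-a}\le1$. Take

$$
\psi_i(u)=\psi(u)-\psi(Lu)/L\quad(i<k),\qquad\psi_k=\psi,\qquad b_i=\pm c_0\delta L^{-(1-a)i}.
$$

Since $\delta\le L^{-i}$, (5.3) holds. The sum $\sum_iL^{-i}\psi_i(L^i\theta)$ telescopes to $\psi(\theta)$, which equals $\theta$ on $\Theta_1$. By (5.4),

$$
C_\pm(\theta)=\theta^2/2\pm c_1\delta\theta,\qquad R_n^\pm=\tfrac12\sum_{t<n}E_\pm(\vartheta_t\pm c_1\delta)^2.
$$

Both systems are in $\mathcal S$. Since $n\delta^2\ge L^{-2}n^{(2-a)/(4-a)}$, it is enough to show that $\max_\pm R_n^\pm\ge n\delta^2/K$. We can suppose that $R_n^+\le n\delta^2$, and then

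$$
\sum_{t<n}E_+\vartheta_t^2\le6n\delta^2. \tag{5.6}
$$

For $i<k$, the function $\psi_i$ vanishes on $|u|<2/L$. An evaluation along the run therefore involves $\xi_i$ only if $\nu=i$ and either $i=k$ or $|u|\ge2/L$. Reveal the sign in exactly these cases, and reveal all values of $\zeta$.

A visit to $\nu=i\le k$ results from a renewal at some step $s$, followed by $i$ amplifications. At this visit, $u=L^i\vartheta_s$. Given the data on which $\vartheta_s$ is based, this sequence of inputs has probability at most $\rho^i$. Also $4\rho^ib_i^2\le\delta^2L^{-(2-a)i}$. The chain rule for relative entropy gives

$$
I\le\delta^2\sum_{s<n}E_+\Big[\delta^{2-a}+\sum_{i<k}L^{-(2-a)i}I_{\{L^i|\vartheta_s|\ge2/L\}}\Big]
\le K\delta^2\sum_{s<n}E_+\big[\delta^{2-a}+|\vartheta_s|^{2-a}\big].
$$

By (5.6) and Jensen's inequality, $I\le Kn\delta^{4-a}\le K$. For each $t<n$, (5.1) now gives

$$
P_+\{\vartheta_t\ge0\}+P_-\{\vartheta_t<0\}\ge1/K.
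$$

On each of these events, the loss at step $t$ in the corresponding system is at least $c_1^2\delta^2/2$. Summing over $t$ yields $R_n^++R_n^-\ge n\delta^2/K$. $\square$

## 6. A diffusion example.

Consider the system

$$
dx=b(x,\theta)\,ds+\sigma\,dW, \tag{6.1}
$$

where $\sigma>0$ and $W$ is a standard Wiener process in $R^d$. Let the drift $b$ and the cost rate have bounded and continuous first and second derivatives in $(x,\theta)$, and let the cost rate be bounded. Suppose that there are $R,\alpha>0$ such that, for all $\theta\in\Theta_1$,

$$
\langle b(x,\theta)-b(\tilde x,\theta),x-\tilde x\rangle\le-\alpha|x-\tilde x|^2\quad\text{whenever }|x-\tilde x|\ge R. \tag{6.2}
$$

No contraction is required at distances below $R$, so multiple wells and chaotic motion are allowed.

Sample (6.1) at a fixed interval. Then $w_t$ is the increment path of $W$, $f$ is the solution map, and $c$ is the average cost over the interval. The derivatives of $f$ and $c$ are obtained from linear ordinary differential equations along the observed path. They can be computed on line from the derivatives of the drift and the cost rate.

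**THEOREM 6.1.** *Assume the conditions of this section and (2.6). Use the algorithm of §3 with $\beta=2$ and a sufficiently small $\gamma>0$. Then $\theta_j\to\theta^*$ with probability one, and for each $\eta>0$*

$$
E\sum_{t<n}\big[c(\vartheta_t,x_t,w_{t+1})-C(\theta^*)\big]\le Kn^{1/2+\eta}. \tag{6.3}
$$

*Suppose also that the drift is cooperative, that is, $\partial b_i/\partial x_l\ge0$ for $i\ne l$. Then (2.7) holds with $p=1$ and $\lambda=0$. The right side of (6.3) can be replaced by $Kn^{1/3+\eta}$, and the procedure of §4 has mean square error $O(N^{-1+\eta})$.*

*Remark.* Every scalar drift is cooperative. Integrability of the derivative process in the scalar case was studied in [1]. No fixed $p>1$ works with $\lambda=0$ for all such systems. Indeed, if $b=x$ on $[-1,1]$, then the Jacobian is $e^s$ as long as the path stays in that interval. The exponential rate of exit tends to one as $\sigma\to0$.

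*Proof.* Gronwall's inequality bounds the first two derivatives of the solution map, and this gives (2.2). Put $V(x)=(1+|x|^2)^{1/2}$. By (6.2),

$$
\langle b(x,\theta),x\rangle\le K-\alpha|x|^2/2
$$

uniformly in $\theta$. Itô's formula then gives (2.4), as well as a drift inequality for $V$.

On compact sets, the transition densities are bounded below uniformly in $\theta$. By Harris's theorem [12], this minorization and the drift inequality imply the geometric ergodicity condition (A.1) of the appendix.

Represent the path law under $\theta$ by its Girsanov density with respect to the law under one fixed parameter. Since $b_\theta$ and $b_{\theta\theta}$ are bounded, this density has a bounded and Lipschitz derivative in $\theta$ in $L^2$, uniformly in the initial state. The Cauchy–Schwarz inequality and $EV^2(x_1(\theta,x))\le KV^2(x)$ then give (A.2).

Theorem A.1 of the appendix now applies. It gives (2.3), (2.5), and, since $a\ge0$, the bound (6.3). Convergence follows from Theorem 3.1.

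Let the drift be cooperative, and put $J_t=\partial x_t(\theta,x)/\partial x$. The matrix $b_x$ in the variational equation has nonnegative off-diagonal entries, so all entries of $J_t$ are nonnegative. Hence

$$
E|J_t|\le\sum_{i,l}E(J_t)_{il}=\sum_{i,l}\frac{\partial}{\partial x_l}E\,[x_t(\theta,x)]_i .
$$

For a Lipschitz drift satisfying (6.2), Eberle's theorem [6] bounds the $L^1$ Wasserstein distance between the laws of $x_t(\theta,x)$ and $x_t(\theta,\tilde x)$ by $Ke^{-t/K}|x-\tilde x|$. The constant depends only on $R$, $\alpha$, $\sigma$, the Lipschitz constant, and the sampling interval. Thus $Ex_t(\theta,\cdot)$ is Lipschitz, uniformly in $t$ and $\theta$, and $E|J_t|\le K$. We can therefore take $a=1$ in Theorems A.1 and 4.1. $\square$

## Appendix. The cost actually incurred.

The regret $R_n$ ignores the transients which follow changes of the parameter. They do not affect the upper bound when the transition law depends smoothly on $\theta$. The proof is the usual summation by parts with Poisson's equation [4].

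Use the norm $\|g\|=\sup_x|g(x)|/V(x)$ and the associated operator norm, as in [13]. Let $P_\theta$ be the transition operator of (2.1), and put $\bar c_\theta(x)=Ec(\theta,x,w_1)$. Suppose that there are invariant laws $\pi_\theta$ such that, on $\Theta_1$,

$$
\|P_\theta^tg-\pi_\theta g\|\le Me^{-\gamma t}\|g\|, \tag{A.1}
$$

$$
\theta\mapsto P_\theta\ \text{ and }\ \theta\mapsto\bar c_\theta\ \text{ have bounded and Lipschitz derivatives in norm.} \tag{A.2}
$$

**THEOREM A.1.** *Assume (2.2), (2.4), (2.6), (2.7), (A.1), and (A.2), with $C(\theta)=\pi_\theta\bar c_\theta$. Then (2.3) holds, and (2.5) holds with $\beta=2$. For each $\eta>0$, the algorithm of §3 with $\beta=2$ satisfies*

$$
E\sum_{t<n}\big[c(\vartheta_t,x_t,w_{t+1})-C(\theta^*)\big]\le Kn^{(2-a)/(4-a)+\eta}.
$$

*Proof.* Condition (2.3) follows from (A.1). By (A.1), the operator $g\mapsto g-P_\theta g+g(x_0)$ has an inverse which is bounded uniformly in $\theta$. Apply this inverse to $\bar c_\theta$, and call the result $u(\theta,\cdot)$. Integration against $\pi_\theta$ shows that $u(\theta,x_0)=C(\theta)$, so

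$$
u(\theta,\cdot)-P_\theta u(\theta,\cdot)=\bar c_\theta-C(\theta).
$$

By (A.2), $u$ has a bounded and Lipschitz derivative in $\theta$, in norm. In particular, (2.5) holds with $\beta=2$.

Let $\tilde\theta_j=\theta_j+\delta_jU_j\mathbf e_j$ be the parameter applied in cycle $j$. By Poisson's equation, the difference between the mean cost in the theorem and $R_n$ is

$$
E\sum_{t<n}\big[u(\vartheta_t,x_t)-u(\vartheta_t,x_{t+1})\big]
=O(1)+\sum_{j\le n}E\,I_j\big[u(\tilde\theta_{j+1},X_{j+1})-u(\tilde\theta_j,X_{j+1})\big].
$$

Here $I_j$ is the indicator that cycle $j+1$ begins before time $n$. It is known at the start of cycle $j$, since the length of that cycle is determined by $\delta_j$. Split the bracket into three differences by inserting $\theta_{j+1}$ and $\theta_j$.

For the difference between $\tilde\theta_{j+1}$ and $\theta_{j+1}$, the linear term in Taylor's formula has conditional mean zero. The remainder is $O(\delta_{j+1}^2V(X_{j+1}))$.

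The difference between $\theta_{j+1}$ and $\theta_j$ is bounded by $K\epsilon_j|G_j|V(X_{j+1})$. By (3.11) and the Cauchy–Schwarz inequality, the sum of the means over $N\le j<2N$ is at most $KN^{(1-\kappa)/2+\eta}$.

For the difference between $\theta_j$ and $\tilde\theta_j$, the Taylor remainder has conditional mean $O(\delta_j^2V(X_j))$. The linear term is $-\delta_jU_jg(X_{j+1})$, where $g=\langle\mathbf e_j,\nabla_\theta u(\theta_j,\cdot)\rangle$ and $\|g\|\le K$. Let $\tau$ be the length of the cycle. The powers of $P_\theta$ are uniformly bounded, so (A.2) and telescoping give

$$
\|P_{\tilde\theta_j}^\tau g-P_{\theta_j}^\tau g\|\le K\tau\delta_j.
$$

Since $U_j$ is centered and independent of $\mathbf e_j$, the linear term has conditional mean $O(\tau\delta_j^2V(X_j))$.

Finally, $\tau=O(\log(j+1))$. By (3.12), the three contributions add up to $O(n^{1-\kappa+\eta})$, which is the bound on $R_n$ in Theorem 3.1. $\square$
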